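# Tight Bounds for Embedding Curves, Surfaces, and Moving Points by a Single Map

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions are needed to embed curves, surfaces, and moving points when the map may depend on the input. All bounds are worst-case, for small $\varepsilon$ and unrestricted ambient dimension. For a curve of unit length and additive error $\varepsilon$, the answer is $\Theta(\varepsilon^{-2/3})$. For a set with $r$-nets of size $(\Delta/r)^\tau$ at all scales, where $\tau\ge1$ is an integer, and additive error $\varepsilon\Delta$, it is $\Theta(\tau\varepsilon^{-2\tau/(\tau+2)})$. For $n$ non-colliding moving points of winding degree $\omega\ge4$, and a time-independent map of distortion $1+\varepsilon$, it is

$$\Theta\Big(\min\big\{(W^2/\varepsilon)^{2/7},\ (W/\varepsilon)^{2/5},\ \varepsilon^{-2}\log(2+\varepsilon^4W)\big\}\Big),\qquad W=n^2\omega .$$

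In all three cases a linear map attains the upper bound, and the lower bound holds for nonlinear maps as well.

## 1 Introduction

The Johnson-Lindenstrauss lemma [10] embeds $n$ points into $O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$. Agarwal, Har-Peled, and Yu [1] extended it to continuous objects. For a surface of geodesic doubling dimension $\tau$ and geodesic diameter $\Delta$, they obtained additive error $\varepsilon\Delta$ from a random projection into $O(\tau\varepsilon^{-2}\log(1/\varepsilon))$ dimensions. They also introduced the *winding degree*, which measures how far the direction between two moving points turns. For $n$ points of winding degree $\omega$, a single projection into $O(\varepsilon^{-2}\log(n\omega/\varepsilon))$ dimensions has distortion $1+\varepsilon$ at all times.

The general theory of random projections [5, 7, 13, 15] sharpens these bounds to $O(\tau\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log(n\omega))$. Projections that preserve Fréchet distances between curves have the same factor $\varepsilon^{-2}$ [6, 18]. A linear map drawn independently of the input needs this factor even for one segment [11]. For very small $\varepsilon$ it can be better to project onto the span of a net, which takes $O(1/\varepsilon)$ dimensions for a curve of unit length and $O(n^2\omega/\sqrt\varepsilon)$ for moving points. We know of no better published bounds for these problems.

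For finite sets the best possible map is now understood. The lower bounds of Larsen and Nelson [14] and of Alon and Klartag [2] were recently matched by Jain [9], giving dimension $\Theta(\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\})$. In this paper we answer the corresponding question for curves, surfaces, and moving points. Here the exponent of $\varepsilon$ itself changes.

**Our results.** In Section 3 we prove a flattening theorem for an infinite ranked list of inner products. In $2k$ dimensions, the first $\Omega(k^2)$ of them are preserved exactly, and the error of the others grows slowly with their rank.

In Section 4 we show that a set with $r$-nets of size $(\Delta/r)^\tau$ embeds linearly, with additive error $\varepsilon\Delta$, into $O(\tau\varepsilon^{-2\tau/(\tau+2)})$ dimensions. This covers the doubling surfaces of [1]. For every integer $\tau$ and small $\varepsilon$, we construct a smooth $\tau$-dimensional disk with such nets on which no map saves more than an absolute constant factor. For curves the optimum is thus $\Theta(\varepsilon^{-2/3})$. If the covering bound also holds locally in the *Euclidean* metric, the exponent drops to $2\tau/(\tau+4)$. For fixed $\tau$, we determine that dimension up to a factor $O(\log^2(1/\varepsilon))$.

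In Section 5 we consider linear maps that preserve all norms along a curve of winding degree $\omega\ge1$. The optimal dimension is $\Theta(\Phi(\omega,\varepsilon))$, where

$$\Phi(W,\varepsilon)=\min\big\{(W^2/\varepsilon)^{2/7},\ (W/\varepsilon)^{2/5},\ \varepsilon^{-2}\log(2+\varepsilon^4W)\big\}.$$

The transitions occur at $W\approx\varepsilon^{-2/3}$ and $W\approx\varepsilon^{-4}$.

Finally, in Section 6 we show that the optimum for $n$ non-colliding points of winding degree $\omega\ge4$ is $\Theta(\Phi(n^2\omega,\varepsilon))$, among all time-independent maps. For the same maps, $n$ points with polynomial motion of degree $\omega$ are as hard as $n\sqrt\omega$ static points, up to constant factors.

Several ingredients come from earlier work. Repeated rank reduction by a symmetric contraction is Jain's method [9]. Exact preservation of $\Omega(k^2)$ quadratic constraints in rank $k$ is due to Barvinok [3] and Pataki [17]. Section 3 obtains both guarantees from one map. Keeping a subspace intact and flattening only its complement was used by Błasiok and Tsourakakis [4]. Chains of nets appear in [1, 8].

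## 2 Preliminaries

Logarithms are natural. We write $a\lesssim b$ for $a=O(b)$ and $a\asymp b$ for $a=\Theta(b)$. Constants are absolute, except in Theorem 4(a). Throughout, $0<\varepsilon\le1$, and $\varepsilon_0>0$ is a sufficiently small absolute constant. A lower-bound example, including its ambient dimension, may depend on $\varepsilon$.

**Embeddings.** A map $f:X\to\mathbb R^k$ has *additive error* $\varepsilon$ if it changes no distance in $X$ by more than $\varepsilon$. Following [1], a linear map $T$ is a *$D$-draft* of $X$ if, for some $c>0$, we have $\|p\|\le c\|Tp\|\le D\|p\|$ for all $p\in X$. A map $f:\mathbb R^d\to\mathbb R^k$ is a *$D$-embedding* of a set $P$ of moving points if, for some $c>0$,

$$\|p(t)-q(t)\|\le c\,\|f(p(t))-f(q(t))\|\le D\,\|p(t)-q(t)\|\qquad(p,q\in P,\ t\in\mathbb R).$$

The projections of [1] are of this form. The definition there also allows maps that vary with time, and our lower bounds do not cover those.

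For a linear map $T$, put

$$B_T(u,v)=\langle Tu,Tv\rangle-\langle u,v\rangle,\qquad Q_T(u)=B_T(u,u).$$

For $z\neq0$,

$$\big|\,\|Tz\|-\|z\|\,\big|\le |Q_T(z)|/\|z\|.\tag{1}$$

For a set $Y$ of unit vectors, let $\operatorname{err}_k(Y)=\inf_T\sup_{y\in Y}|Q_T(y)|$, where $T$ ranges over linear maps into $\mathbb R^k$. The zero map shows that $\operatorname{err}_k(Y)\le1$. A $(1+\varepsilon)$-draft of $Y$ into $\mathbb R^k$ exists if $\operatorname{err}_k(Y)<\varepsilon/3$, and does not exist if $\operatorname{err}_k(Y)>3\varepsilon$.

**Curves and winding degree.** A continuous curve $\xi$ that avoids the origin has *winding degree* $\omega$ if $t\mapsto\xi(t)/\|\xi(t)\|$ has length at most $\omega$. A set of non-colliding moving points has winding degree $\omega$ if every difference curve $p(t)-q(t)$ does. By Crofton's formula, a polynomial curve of degree $\omega$ that avoids the origin has winding degree $\pi\omega$ [1, Section 2].

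**Surfaces and nets.** An *$r$-net* of $X$ is a subset with a point within distance $r$ of every point of $X$. For $\tau\ge1$, we call $X\subseteq\mathbb R^d$ a *$(\tau,\Delta)$-set* if it has an $r$-net of size at most $(\Delta/r)^\tau$ for every $0<r\le\Delta$. A curve of length $\ell$ is a $(1,\ell)$-set. A surface of geodesic diameter $\Delta$, in which every geodesic ball is covered by $2^\tau$ balls of half the radius, is a $(\tau,2\Delta)$-set.

**Lemma 1.** *Let $r_j=2^{-j}r$, and let $N_j$ be a finite $r_j$-net of $X$, for $j\ge0$. For $j\geq1$, assign to each $x\in N_j$ a parent $x'\in N_{j-1}$ with $\|x-x'\|\le r_{j-1}$. Then every $p\in X$ has a sequence $p_j\in N_j$ such that $p_{j-1}$ is the parent of $p_j$ and $\|p-p_j\|\le2r_j$.*

**Proof:** For any $J$, a point of $N_J$ nearest to $p$, together with its ancestors, gives such a sequence for $j\le J$. The nets are finite, so König's lemma gives an infinite sequence. $\square$

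**Gaussian vectors.** We use the tail bound $\Pr[|g|>\lambda]\le e^{-\lambda^2/2}$ for a standard normal $g$, and two further facts.

- **(G1)** If $\psi$ is a 1-Lipschitz function of a standard Gaussian vector, then each of the events $\psi\ge\mathbf E\psi+u$ and $\psi\le\mathbf E\psi-u$ has probability at most $e^{-u^2/2}$.
- **(G2)** (Khatri [12], Šidák [20].) If $G$ is a centered Gaussian vector, $K$ is a symmetric closed convex set, and $S$ is a symmetric slab, then $\Pr[G\in K\cap S]\ge\Pr[G\in K]\Pr[G\in S]$.

By (G2), intersecting $K$ with countably many slabs, of failure probabilities $p_i\le1/2$, multiplies its probability by at least $\exp(-2\sum p_i)$.

## 3 Embedding of Ranked Pairs of Vectors

The next lemma removes a constant fraction of the dimensions. It is a version of [9, Proposition 3.1] with an individual threshold for each vector, in the manner of Lovett and Meka [16]. We prove it by adapting the projection argument of Rothvoss [19]. The acknowledgments of [9] report an unpublished proof of the finite theorem in that framework.

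**Lemma 2.** *There are constants $\beta\in(0,1)$ and $D_0$ with the following property. Let $D\ge D_0$, let $x_1,x_2,\ldots\in\mathbb R^D$, and let $\lambda_i\in\{0\}\cup[2,\infty)$ satisfy $\sum_ie^{-\lambda_i^2/2}\le\beta D^2$. Then there is a linear map $A$ from $\mathbb R^D$ into at most $(1-\beta/2)D$ dimensions such that, for all $i$,*

$$|Q_A(x_i)|\le\min\{1,\,8\lambda_i/\sqrt D\}\,\|x_i\|^2 .$$

**Proof:** We may assume that the $x_i$ are unit vectors. We work in the space of symmetric $D\times D$ matrices with the Frobenius norm. Let $G$ be a standard Gaussian in this space. Recall that $\mathbf E\|G\|_{\rm op}\le b\sqrt D$ for a constant $b\ge1$. We choose $\beta$ small in terms of $b$, and then $D_0$ large. Set

$$K=\{H: |x_i^{\mathsf T}Hx_i|\le\lambda_i\text{ for all }i\},\qquad m=\lceil\beta D\rceil\le2\beta D .$$

Let $\mathcal U$ be a $1/(32b)$-net, in the operator norm, of the $D\times m$ matrices with orthonormal columns. The volume bound allows $|\mathcal U|\le(65b)^{Dm}\le e^{D^2/256}$. For $U\in\mathcal U$, let

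$$K_U=\{H\in K: HU=0,\ \|H\|_{\rm op}\le2b\sqrt D\}.$$

We first show that $G$ is likely to be close to all these sets. The equations $HU=0$, together with $x_i^{\mathsf T}Hx_i=0$ for $\lambda_i=0$, define a subspace of codimension at most $3\beta D^2$. Let $G'$ be the projection of $G$ onto it. Jensen's inequality gives $\mathbf E\|G'\|_{\rm op}\le b\sqrt D$, and each $x_i^{\mathsf T}G'x_i$ has variance at most 1. By Markov's inequality and (G2),

$$\Pr[G'\in K_U]\ge\tfrac12e^{-2\beta D^2}\ge e^{-3\beta D^2}.$$

Hence (G1) gives $\mathbf E\operatorname{dist}(G',K_U)\le\sqrt{6\beta}\,D$. Since $\mathbf E\|G-G'\|_F\le\sqrt{3\beta}\,D$, we get $\mathbf E\operatorname{dist}(G,K_U)\le D/8$. By (G1) again, this distance exceeds $D/4$ with probability at most $e^{-D^2/128}$. Also, $\|G\|_F\ge D/2$ with probability tending to 1. We can therefore fix $G$ with

$$\|G\|_F\ge D/2,\qquad \operatorname{dist}(G,K_U)\le D/4\quad\text{for all }U\in\mathcal U .$$

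Put $a=\sqrt D/8$. Let $H$ be the point nearest to $G$ in the convex set $K'=\{H\in K:\|H\|_{\rm op}\le a\}$. Then $\|H\|_F\le D/8$, so $\|G-H\|_F\ge3D/8$. Let $Z$ be the sum of the eigenspaces of $H$ for the eigenvalues $\pm a$. We claim that $\dim Z>m$.

Otherwise, $Z$ lies in the range of a $D\times m$ matrix $U_0$ with orthonormal columns. Choose $U\in\mathcal U$ within $1/(32b)$ of $U_0$, and $J\in K_U$ with $\|G-J\|_F\le D/4$. Then $\|JU_0\|_{\rm op}\le a/2$. Let $H_s=(1-s)H+sJ$ for small $s>0$, and write $aI\pm H_s$ in blocks with respect to $Z\oplus Z^\perp$. The block on $Z$ is at least $(sa/2)I$. The block on $Z^\perp$ is at least a fixed positive multiple of $I$. The off-diagonal blocks have norm at most $s\|J\|_{\rm op}$. So both matrices are positive definite for small $s$, and $H_s\in K'$. But $H_s$ is closer to $G$ than $H$ is, a contradiction.

Since $K'$ is symmetric, we may replace $H$ by $-H$ if necessary so that $-a$ has multiplicity at least $\beta D/2$. Let $A=(I+H/a)^{1/2}$, viewed as a map onto its range. Then $Q_A(x)=x^{\mathsf T}Hx/a$, and the lemma follows. $\square$

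**Theorem 1.** *There are constants $0<c_1\le1\le C_1$ with the following property. Let $k\ge1$ be an integer, let $E\subseteq\mathbb R^d$ be a subspace of dimension at most $k$, and write $\bar u$ for the projection of $u$ onto $E^\perp$. Let $(u_1,v_1),(u_2,v_2),\ldots$ be a finite or infinite list of pairs of vectors, and put $\theta_i=\sqrt{\log(2+i/k^2)/k}$. Then there is a linear map $T:\mathbb R^d\to\mathbb R^{2k}$ such that*

*(a) $B_T(u,v)=B_T(\bar u,\bar v)$ for all $u,v$;*

*(b) $B_T(u_i,v_i)=0$ for $i\le c_1k^2$;*

*(c) $|B_T(u_i,v_i)|\le C_1\theta_i(1+\theta_i)^{C_1}\|\bar u_i\|\,\|\bar v_i\|$ for all $i$.*

**Proof:** We construct $A:E^\perp\to\mathbb R^k$ and set $Tu=(u-\bar u,\,A\bar u)$, which gives (a). If $k<D_0$, then $A=0$ works once $c_1<D_0^{-2}$ and $C_1$ is large. So let $k\ge D_0$.

Pairs with $\bar u_i=0$ or $\bar v_i=0$ need no attention. For every other pair, consider the two vectors

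$$x_i^\pm=\bar u_i/\|\bar u_i\|\pm\bar v_i/\|\bar v_i\| .$$

Give both the threshold $0$ if $i\le c_1k^2$, and $\Lambda\sqrt{\log(2+i/k^2)}$ otherwise. For $c_1\le\beta/4$ and a large constant $\Lambda$, the sum in Lemma 2 is at most

$$2c_1k^2+2k^2\int_2^\infty t^{-\Lambda^2/2}\,dt\le\beta k^2 .$$

While the current dimension exceeds $k$, apply Lemma 2 to the current images of these vectors. Let $A$ be the composition of the resulting maps.

Number the rounds $s=0,1,\ldots$ backwards from the last, and put $q=(1-\beta/2)^{-1}$. Round $s$ starts in dimension at least $kq^s$. It multiplies the squared length of the image of $x_i^\pm$ by a factor within

$$\delta_s=\min\{1,\,8\Lambda\theta_iq^{-s/2}\}$$

of 1, and by exactly 1 if $i\le c_1k^2$. For a suitable constant $C_1$ we have $\sum_s\delta_s\le C_1\log(1+\theta_i)$. Hence

$$|Q_A(x_i^\pm)|\le\big((1+\theta_i)^{C_1}-1\big)\|x_i^\pm\|^2 .$$

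Now (b) and (c) follow by polarization, since $\|x_i^+\|^2+\|x_i^-\|^2=4$. $\square$

We will arrange the pairs in levels and list the levels in increasing order. If $\theta_i\lesssim\eta\sqrt j$, where $\eta\lesssim1$ and $j\ge1$, then (c) gives

$$|B_T(u_i,v_i)|\lesssim\eta\, j^{C_1}\,\|\bar u_i\|\,\|\bar v_i\| .\tag{2}$$

## 4 Embedding of Surfaces with Additive Error

### 4.1 Upper bound

We spend $k$ dimensions on the span of a net, which leaves a residual of size $k^{-1/\tau}$. Another $k$ dimensions reproduce distances in the residual up to $O(\sqrt{\tau/k})$ times that size.

**Theorem 2.** *Let $X\subseteq\mathbb R^d$ be a $(\tau,\Delta)$-set. There is a linear map into $O(\tau\varepsilon^{-2\tau/(\tau+2)})$ dimensions that has additive error $\varepsilon\Delta$ on $X$, and that changes the norm of each point of $X$ by at most $\varepsilon\Delta$.*

**Proof:** Scale so that $\Delta=1$. Let $k\ge\tau$ be an integer, and put $r=k^{-1/\tau}$ and $\eta=\sqrt{\tau/k}$. Take nets as in Lemma 1 with $|N_j|\le k2^{\tau j}$, and let $E$ be the span of $N_0$. For $j\ge1$, level $j$ consists of the pairs

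$$(x-y,\ x-y)\quad\text{and}\quad\big((x-y)-(x'-y'),\ (x-y)+(x'-y')\big),\qquad x,y\in N_j .$$

These have rank at most $4k^24^{\tau j}$, so $\theta_i\lesssim\eta\sqrt j$. Let $T$ be given by Theorem 1.

Fix $p,q\in X$, and put $z=p-q$, $z_j=p_j-q_j$, and $w=\|\bar z\|$. We have $\|z-z_j\|\le4r_j$ and $\|z_j-z_{j-1}\|\le4r_j$. Since $z_0\in E$, we have $w\le4r$. If $w=0$, then $Q_T(z)=0$. Otherwise, choose $m\ge1$ with $4r_m<w\le8r_m$. Then $\|\bar z_j\|\le2w$ for $j\ge m$, and

$$Q_T(z)=Q_T(z_m)+\sum_{j>m}B_T(z_j-z_{j-1},\,z_j+z_{j-1}).$$

By (2),

$$|Q_T(z)|\lesssim\eta\,w\sum_{j\ge m}j^{C_1}r_j\lesssim\eta\,r\,\|\bar z\| .\tag{3}$$

By (1), the additive error is $O(\eta r)$. For norms, note that $Q_T(p)=Q_T(p-p_0)$ by Theorem 1(a), so (3) gives $|Q_T(p)|\lesssim\eta r\|p\|$. Finally, $\eta r\le(\tau/k)^{1/2+1/\tau}$, and solving for $k$ proves the theorem. $\square$

### 4.2 Lower bound

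We need a hard finite set. The next lemma is a form of the lower bound of Alon and Klartag [2]. To cover the full range of parameters we include a proof, which combines their volume argument with the point sets of Larsen and Nelson [14].

**Lemma 3.** *There are constants $0<c_2\le1$ and $C_2\ge2$ with the following property. For every integer $k\ge1$ and real $1\le\sigma\le k$, some set $V$ of at most $C_2^\sigma k$ points in a Euclidean unit ball is such that every map $g:V\to\mathbb R^k$ changes some squared distance by at least $c_2\sqrt{\sigma/k}$.*

**Proof:** Let $L\ge1$ be a large constant, and put

$$s=\lceil Lk/\sigma\rceil\le2Lk/\sigma,\qquad m=s\lceil e^\sigma\rceil\le4Lke^\sigma,\qquad h=s^{-1/2}.$$

For a tuple $S=(S_1,\ldots,S_m)$ of $s$-element subsets of $\{1,\ldots,m\}$, let $v_i=h\sum_{j\in S_i}e_j$ and $V_S=\{0,e_1,\ldots,e_m,v_1,\ldots,v_m\}$. There are at least $(m/s)^{sm}\ge e^{Lkm}$ tuples. It suffices to rule out that every $V_S$ has a map $g$ changing all squared distances by less than $h/12$.

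Suppose that such maps exist, with $g(0)=0$. The vectors $a_j=g(e_j)$ and $b_i=g(v_i)$ have norm at most 2, and $|\langle a_j,b_i\rangle-\langle e_j,v_i\rangle|<h/8$. Let $\mathbb B$ be the ball of radius 3 about the origin of $\mathbb R^k$. Let $\Omega_S\subseteq\mathbb B^{2m}$ consist of the tuples $(a'_1,\ldots,a'_m,b'_1,\ldots,b'_m)$ with

$$|\langle a'_j,b'_i\rangle-\langle e_j,v_i\rangle|<h/2\quad\text{for all }i,j.$$

These sets are pairwise disjoint, since $\langle e_j,v_i\rangle\in\{0,h\}$.

For any $w_1,\ldots,w_m\in\mathbb B$, consider

$$R(w)=\{x:\|x\|\le1,\ |\langle x,w_i\rangle|\le h/8\text{ for all }i\}.$$

Let $x$ be a centered Gaussian with covariance $(\nu^2/k)I$, where $\nu=1/(100L)$. Then $\|x\|\le1$ with probability at least $1/2$. Each slab condition fails with probability at most

$$\exp\big(-k/(1152\nu^2s)\big)\le e^{-4L\sigma}\le\min\{1/2,\ k/m\}.$$

By (G2), $\Pr[x\in R(w)]\ge e^{-3k}$. The density of $x$ is at most $(k/(2\pi\nu^2))^{k/2}$, and $\operatorname{vol}\mathbb B\le(18\pi e/k)^{k/2}$. Thus $\operatorname{vol}R(w)\ge(c/L)^k\operatorname{vol}\mathbb B$, where $c>0$ does not depend on $L$.

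Choose each $a'_j$ in $a_j+R(b)$, and then each $b'_i$ in $b_i+R(a')$. Every such choice lies in $\Omega_S$. By Fubini's theorem, $\Omega_S$ fills at least a $(c/L)^{2km}$ fraction of $\mathbb B^{2m}$. Disjointness now gives $e^L\le(L/c)^2$, which is false for large $L$. $\square$

Next we place a small copy of this set on the tips of disjoint bumps.

**Lemma 4.** *Let $1\le\tau\le k$ be integers, and let $V$ be given by Lemma 3 with $\sigma=\tau$. There are a number $r$ with $k^{-1/\tau}\lesssim r\le1/8$, points $x_v\in\mathbb R^\tau$ of norm at most $1/2$, and a smooth 2-Lipschitz map $\Psi$ on $\mathbb R^\tau$, such that $\Psi(x_v)=rv$ and $\Psi(x_v+re_1)=0$ for all $v\in V$.*

**Proof:** Let $r=|V|^{-1/\tau}/8$. By comparing volumes, a maximal $4r$-separated subset of the ball of radius $1/2$ has at least $|V|$ points. Choose the $x_v$ among them. Let $\varphi$ be a smooth 2-Lipschitz function supported in the open unit ball, with $\varphi(0)=1$. Set $\Psi(x)=r\sum_v\varphi((x-x_v)/r)\,v$. The summands have disjoint supports, so the derivative of $\Psi$ has norm at most 2. $\square$

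**Theorem 3.** *Let $\tau\ge1$ be an integer and let $\varepsilon\le\varepsilon_0$. There is a smooth embedded $\tau$-dimensional disk $\mathbb M$, whose geodesic metric is within a factor 3 of that of the unit ball of $\mathbb R^\tau$, such that every map of $\mathbb M$ with additive error $\varepsilon$ needs $\Omega(\tau\varepsilon^{-2\tau/(\tau+2)})$ dimensions. The disk is a $(\tau,9)$-set.*

**Proof:** Fix an integer $k\ge\tau$ and apply Lemma 4. Put $\eta=\sqrt{\tau/k}$, $\varepsilon_k=c_2\eta r/12$, and $\delta=\varepsilon_k/(3\sqrt\tau)$. On the unit ball, define

$$\mathbb M(x)=\Big(\Psi(x),\ \delta x,\ \delta\cos\tfrac{x_1}\delta,\ \delta\sin\tfrac{x_1}\delta,\ \ldots,\ \delta\cos\tfrac{x_\tau}\delta,\ \delta\sin\tfrac{x_\tau}\delta\Big).$$

This map is injective, and its derivative stretches every vector by a factor between 1 and $\sqrt6$. This proves the claim about the geodesic metric. Since the unit ball is a $(\tau,3)$-set, $\mathbb M$ is a $(\tau,9)$-set.

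For $u,v\in V$, the distance $\|\mathbb M(x_u)-\mathbb M(x_v)\|$ is within $3\delta\sqrt\tau=\varepsilon_k$ of $r\|u-v\|$. Suppose that $f:\mathbb M\to\mathbb R^k$ has additive error $\varepsilon_k$. Then $g(v)=f(\mathbb M(x_v))/r$ has additive error $c_2\eta/6$ on $V$. Distances in $V$ are at most 2, so $g$ changes squared distances by at most $5c_2\eta/6$. This contradicts Lemma 3.

Since $\tau^{1/\tau}\le2$, we have $\varepsilon_k\ge c(\tau/k)^{1/2+1/\tau}$ for a constant $c>0$. Take $k=\lfloor\tau(c/\varepsilon)^{2\tau/(\tau+2)}\rfloor$, which is at least $\tau$ when $\varepsilon\le c$. $\square$

**Corollary 1.** *For $\varepsilon\le\varepsilon_0$, every curve of unit length embeds linearly into $O(\varepsilon^{-2/3})$ dimensions with additive error $\varepsilon$. For some smooth simple curve of unit length, every map with this error needs $\Omega(\varepsilon^{-2/3})$ dimensions.*

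**Remark.** In the convention of [1], the disk of Theorem 3 has doubling dimension $O(\tau)$, which need not equal $\tau$ when $\tau\ge2$. The exact match of exponents is therefore for the class of $(\tau,\Delta)$-sets. The size of the nets is the only consequence of doubling used in the proof in [1].

### 4.3 Doubling in the Euclidean metric

The disk above is tightly rolled up, so points far apart on it can be close in space. Forbidding this changes the exponent. Call $X$ *$(\tau,K)$-homogeneous* if, for all $0<r\le R$, every subset of $X$ with diameter at most $R$ and pairwise distances at least $r$ has at most $K(R/r)^\tau$ points. For example, the graph of a 2-Lipschitz map on a subset of $\mathbb R^\tau$ is $(\tau,6^\tau)$-homogeneous.

**Theorem 4.** *Let $\tau\ge1$ be an integer and let $\varepsilon\le\varepsilon_0$.*

*(a) A $(\tau,K)$-homogeneous set of Euclidean diameter $\Delta$ embeds linearly, with additive error $\varepsilon\Delta$, into $O(\varepsilon^{-2\tau/(\tau+4)}\log^2(1/\varepsilon))$ dimensions. The constant depends on $\tau$ and $K$.*

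*(b) For the graph of some smooth 2-Lipschitz map on the unit ball of $\mathbb R^\tau$, every map with additive error $\varepsilon$ needs $\Omega(\tau\varepsilon^{-2\tau/(\tau+4)})$ dimensions.*

**Proof:** (a) Let $\Delta=1$, and use Lemma 1 with maximal $2^{-j}$-separated sets $N_j$. For $a\in N_m$, define

$$\begin{aligned}\mathcal V_m(m,a)&=\{a-x: x\in N_m,\ \|x-a\|\le5\cdot2^{-m}\},\\ \mathcal V_j(m,a)&=\{x-x': x\in N_j,\ \|x-a\|\le5\cdot2^{-m}\}\qquad(j>m).\end{aligned}$$

Each $\mathcal V_j(m,a)$ has $O(2^{\tau(j-m)})$ vectors, of norm $O(2^{-j})$. For $j,l\ge m$, place all pairs in $\mathcal V_j(m,a)\times\mathcal V_l(m,a)$ on level $s=j+l-m$. Since $|N_m|=O(2^{\tau m})$, a triple $(m,j,l)$ contributes $O(2^{\tau s})$ pairs. At most $(s+1)^2$ triples have level $s$. So the pairs on level $s$ have rank at most $C(s+1)^22^{\tau s}$ for some $C=C(\tau,K)$.

Let $k$ be large, and let $s_0$ be the last level for which this bound is at most $c_1k^2$. Then $s_0=O(\log k)$ and $2^{-s_0}=O((k^{-1}\log k)^{2/\tau})$. Apply Theorem 1 with $E=\{0\}$. Levels up to $s_0$ are preserved exactly, and on level $s_0+u$ we have $\theta_i=O(\sqrt{u/k})$.

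Given $p\ne q$, choose $m\ge0$ with $2^{-m-1}<\|p-q\|\le2^{-m}$, and write

$$p-q=(p_m-q_m)+\sum_{j>m}\big((p_j-p_{j-1})-(q_j-q_{j-1})\big).$$

Every difference on the right lies in the corresponding set $\mathcal V_j(m,p_m)$. Expanding $Q_T(p-q)$ gives at most $4(s+1)$ terms of level $s$. In each of them the product of the two norms is $O(2^{-m-s})$. By (2),

$$|Q_T(p-q)|\lesssim\frac{2^{-m}}{\sqrt k}\sum_{u\ge1}(s_0+u+1)\,u^{C_1}2^{-s_0-u}.$$

By (1), the additive error is $O(k^{-1/2-2/\tau}(\log k)^{1+2/\tau})$, which proves (a).

(b) Fix $k\ge\tau$ and take the graph of $\Psi$ from Lemma 4. It contains the points $p_v=(x_v,rv)$ and $q_v=(x_v+re_1,0)$, which are all within distance 2 of one another. They satisfy

$$p_u-q_u-p_v+q_v=(0,\ r(u-v)).$$

Let $f$ map the graph into $\mathbb R^k$ with additive error $\varepsilon$, and put $g(v)=(f(p_v)-f(q_v))/r$. For any four points, $\|a-b-c+d\|^2$ is a fixed signed sum of their six squared distances. Hence $g$ changes squared distances in $V$ by at most $30\varepsilon/r^2$. Lemma 3 gives

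$$\varepsilon\gtrsim r^2\sqrt{\tau/k}\gtrsim(\tau/k)^{1/2+2/\tau}.$$

This fails when $k$ is a small constant multiple of $\tau\varepsilon^{-2\tau/(\tau+4)}$. For $\varepsilon\le\varepsilon_0$, such a $k$ can be chosen with $k\ge\tau$. $\square$

## 5 Drafts of Curves with Bounded Winding Degree

We first find the best error in a given dimension. For $W>0$, let

$$\eta(W,k)=\sqrt{\log(2+W/k^2)/k},\qquad F(W,k)=\min\big\{1,\ W^2k^{-7/2},\ Wk^{-5/2},\ \eta(W,k)\big\}.$$

Comparing the terms gives

$$F(W,k)\asymp\begin{cases}\min\{1,W/k\}\cdot Wk^{-5/2}&\text{if }W\lesssim k^2,\\ \min\{1,\eta(W,k)\}&\text{if }W\gtrsim k^2.\end{cases}\tag{4}$$

For $\varepsilon<1$, the least real $k$ with $F(W,k)\le\varepsilon$ is $\Theta(\Phi(W,\varepsilon))$. Only the last term needs checking. With $k=x\varepsilon^{-2}$, the inequality $\eta(W,k)\le\varepsilon$ reads $x^2(e^x-2)\ge\varepsilon^4W$, whose threshold is $x\asymp\log(2+\varepsilon^4W)$. Both $F$ and $\Phi$ change by at most a constant factor when an argument does.

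**Lemma 5.** *Let $W\ge1$, and let $Y$ be a $(1,W)$-set of unit vectors. Then $\operatorname{err}_k(Y)\lesssim F(W,k)$ for all $k\ge1$.*

**Proof:** Since $F(W,1)=1$, it suffices to show that $\operatorname{err}_{2k}(Y)\lesssim F(W,k)$. Write $\eta=\eta(W,k)$. We may assume that $\eta\le2$, as otherwise $F(W,k)\asymp1$ by (4). Put

$$\rho=\min\{1,W/k\},\qquad r=\min\{1,W/(c_1k^2)\}.$$

If $W\le k$, let $E$ be the span of a $\rho$-net of size at most $k$. Otherwise let $E=\{0\}$. In both cases $\|\bar y\|\le\rho$ on $Y$.

Take nets as in Lemma 1 with $|N_j|\le2^j\max\{W,c_1k^2\}$. Level 0 consists of the pairs $(y,y)$ with $y\in N_0$. Level $j\ge1$ consists of the pairs $(y-y',\,y+y')$ with $y\in N_j$. On level $j$ we have $\theta_i\lesssim\eta\sqrt{j+1}$. Let $T$ be given by Theorem 1. For $y\in Y$, inequality (2) gives

$$|Q_T(y)-Q_T(y_0)|\le\sum_{j\ge1}|B_T(y_j-y_{j-1},\,y_j+y_{j-1})|\lesssim\eta\rho r .$$

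If $W\le c_1k^2$, then level 0 is preserved exactly and $\eta\asymp k^{-1/2}$, so $|Q_T(y)|\lesssim\rho Wk^{-5/2}$. Otherwise $|Q_T(y_0)|\lesssim\eta$, so $|Q_T(y)|\lesssim\eta$. The lemma follows from (4). $\square$

**Lemma 6.** *For every $W>0$ and integer $k\ge1$, some curve of length at most $W$ on a unit sphere contains a finite set $Y$ with $\operatorname{err}_k(Y)\gtrsim F(W,k)$.*

**Proof:** Suppose first that $W\ge\pi C_2^2k^2$. Apply Lemma 3 with

$$\sigma=\min\Big\{k,\ \frac{\log(W/(\pi k^2))}{2\log C_2}\Big\}\ge1,$$

and let $Y$ be the set of normalized differences of points of $V$. Since $|Y|\le W/\pi$, great-circle arcs of total length at most $W$ join these points. If $|Q_T|\le\alpha$ on $Y$, then $T$ changes squared distances in $V$ by at most $4\alpha$. Therefore $\operatorname{err}_k(Y)\gtrsim\sqrt{\sigma/k}\gtrsim F(W,k)$.

Now suppose that $W<\pi C_2^2k^2$. Put

$$W'=W/(24C_2^2),\qquad \rho=\min\{1,W'/k\},\qquad r=W'/(\rho k^2)\le1 .$$

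Let $e_0,e_1,\ldots,e_{2k}$ be orthonormal. Let $Z$ be the tree formed by the segments from $0$ to $\pm e_i$, and from $\pm e_i$ to $\pm(e_i+re_j)$, for $1\le i,j\le2k$. A walk that traverses each edge of $e_0+\rho Z$ twice has length

$$8\rho k+16\rho rk^2\le24W'\le W .$$

The walk stays outside the open unit ball, so its central projection is no longer. Let $Y$ be the projection of the vertices.

Suppose that $T$ maps into $\mathbb R^k$ and $|Q_T|\le\alpha$ on $Y$. The vertices of $e_0+\rho Z$ have squared norm at most 5, so $|Q_T|\le5\alpha$ on them. For a vertex $z$ of $Z$,

$$2\rho^2Q_T(z)=Q_T(e_0+\rho z)+Q_T(e_0-\rho z)-2Q_T(e_0),$$

and thus $|Q_T(z)|\le10\alpha/\rho^2$. Next,

$$2rB_T(e_i,e_j)=Q_T(e_i+re_j)-Q_T(e_i)-r^2Q_T(e_j).$$

So every entry of the $2k\times2k$ matrix $(B_T(e_i,e_j))$ has absolute value at most $15\alpha/(\rho^2r)$.

Since $T$ has rank at most $k$, this matrix has the eigenvalue $-1$ with multiplicity at least $k$. Its squared entries therefore sum to at least $k$, and some entry has absolute value at least $1/(2\sqrt k)$. Hence $\alpha\ge\rho^2r/(30\sqrt k)\gtrsim F(W,k)$. $\square$

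A linear map is a draft of a curve exactly when it is a draft of the curve's central projection. The two lemmas give the following.

**Theorem 5.** *Let $\omega\ge1$ and $\varepsilon\le\varepsilon_0$. Every curve that avoids the origin and has winding degree $\omega$ has a linear $(1+\varepsilon)$-draft into $O(\Phi(\omega,\varepsilon))$ dimensions. For some such curve, every linear $(1+\varepsilon)$-draft needs $\Omega(\Phi(\omega,\varepsilon))$ dimensions.*

The restriction to linear maps is necessary here, since $p\mapsto\|p\|$ preserves all norms.

## 6 Embedding of Moving Points

### 6.1 Motion of bounded winding degree

For moving points the restriction to linear maps can be dropped. Translating and rescaling the whole configuration costs no winding, so the motion can test a map at many locations and scales.

**Lemma 7.** *Let $Y$ be a finite set of unit vectors with no linear $(1+\varepsilon)$-draft into $\mathbb R^k$. Then there are finitely many triples $(x,s,y)$, with $x\in\operatorname{span}Y$, $s>0$, and $y\in Y$, such that no map $f:\operatorname{span}Y\to\mathbb R^k$ satisfies all the corresponding conditions*

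$$s\le\|f(x+sy)-f(x)\|\le(1+\varepsilon)s .\tag{5}$$

**Proof:** Suppose that every finite family of conditions (5) can be satisfied. Fix a basis of $\operatorname{span}Y$ contained in $Y$. Each $x\in\operatorname{span}Y$ is joined to the origin by finitely many segments parallel to basis vectors, of total length at most $C_Y\|x\|$, where $C_Y$ depends only on $Y$.

Given a finite family, add the conditions for the paths to its endpoints, satisfy the enlarged family, and translate so that $f(0)=0$. Then $\|f(x)\|\le2C_Y\|x\|$ at the original endpoints, and we may set $f=0$ elsewhere. Thus the conditions define closed subsets, with the finite intersection property, of a product of compact balls.

By Tychonoff's theorem, some $f$ satisfies (5) for all triples. This map is Lipschitz, so by Rademacher's theorem it is differentiable at some point. Its derivative there is a linear $(1+\varepsilon)$-draft of $Y$, a contradiction. $\square$

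**Theorem 6.** *Let $n\ge2$, $\omega\ge4$, and $\varepsilon\le\varepsilon_0$. Every set of $n$ non-colliding moving points of winding degree $\omega$ has a linear $(1+\varepsilon)$-embedding into $O(\Phi(n^2\omega,\varepsilon))$ dimensions. For some such set, every time-independent $(1+\varepsilon)$-embedding, linear or not, needs $\Omega(\Phi(n^2\omega,\varepsilon))$ dimensions.*

**Proof:** The directions of the differences $p(t)-q(t)$ form at most $n^2$ spherical curves of length at most $\omega$. For $r\le2$, their union has an $r$-net of size $n^2\lceil\omega/(2r)\rceil\le3n^2\omega/r$. For $r\ge2$, one point suffices. So the union is a $(1,3n^2\omega)$-set, and Lemma 5 gives the upper bound.

For the lower bound, put $m=\lfloor n/2\rfloor$, $N=m\lceil n/2\rceil$, and $W=N\omega/10\asymp n^2\omega$. Let $k\ge1$ be an integer at most a small constant multiple of $\Phi(W,\varepsilon)$. If there is none, the bound is trivial. By Lemma 6, some spherical curve $\gamma$ of length at most $W$ contains a finite set $Y$ with no linear $(1+\varepsilon)$-draft into $\mathbb R^k$.

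Cut $\gamma$ into $N$ arcs of length at most $W/N$. Choose a parametrization $\gamma(t)$ and a continuous nondecreasing function $h(t)$ as follows. While $\gamma(t)$ traverses the $a$th arc, $h(t)=a$. While $h$ rises from $a$ to $a+1$, the point $\gamma(t)$ rests. Using one extra coordinate, define

$$p_i(t)=\big(h(t)+i,\ \gamma(t)/N\big)\quad(0\le i<m),\qquad q_j(t)=(mj,\ 0)\quad(1\le j\le\lceil n/2\rceil).$$

Differences within each group are constant and nonzero. The remaining differences are $(h(t)-a,\ \gamma(t)/N)$, where $a=mj-i$ takes each value $1,\ldots,N$ once.

The direction of such a difference is $(\cos\phi,\ \gamma\sin\phi)$, where $\phi(t)\in(0,\pi)$ is monotone. While $\gamma(t)$ traverses the $a$th arc, this direction is exactly $(0,\gamma(t))$. While it traverses any other arc, $\sin\phi\le1/N$. The winding degree is therefore at most

$$\pi+2W/N=\pi+\omega/5\le\omega .$$

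Identify $Y$ with $\{0\}\times Y$, and take the triples of Lemma 7. For each triple $(x,s,y)$, stop the motion at a moment when some difference $p_i-q_j$ has direction $y$. Translate the whole configuration and scale it by positive factors, continuously, until $q_j=x$ and $p_i=x+sy$. Then undo this and resume. These insertions change no direction and create no collision.

A $(1+\varepsilon)$-embedding of the resulting motion into $\mathbb R^k$, after rescaling, would satisfy all the chosen conditions (5). This is impossible. $\square$

### 6.2 Polynomial motion

For polynomial motion the dimension stays bounded as $\varepsilon\to0$. Here collisions are allowed.

**Theorem 7.** *Let $n\ge2$ and $\omega\ge1$ be integers, and let $\varepsilon\le\varepsilon_0$. The dimension needed in the worst case for a time-independent $(1+\varepsilon)$-embedding of $n$ points with polynomial trajectories of degree at most $\omega$ is*

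$$\Theta\big(\min\{n\sqrt\omega,\ \varepsilon^{-2}\log(2+\varepsilon^4n^2\omega)\}\big).$$

*The upper bound is attained by a linear map.*

**Proof:** For linear $T$, the function $Q_T(p(t)-q(t))$ is a polynomial of degree at most $2\omega$. It vanishes identically if it vanishes at $2\omega+1$ times. Theorem 1(b), or the rank bound of [3, 17], therefore gives an exact embedding into $O(n\sqrt\omega)$ dimensions.

For the second upper bound, divide each difference curve by the greatest common divisor of its coordinates. The quotient avoids the origin, has winding degree $\pi\omega$, and contains all the original directions up to sign. Lemma 5 applies as in Theorem 6.

For the lower bound, put $m=\lfloor n/2\rfloor$ and $b=\lfloor\sqrt\omega\rfloor$, so that $mb\ge n\sqrt\omega/6$. Let $1\le k\le mb/C_2$, and take $V$ from Lemma 3 with $\sigma=\min\{k,\ \log(mb/k)/\log C_2\}$. Then $|V|\le mb$. Cover $V$ by $b$ lists of $m$ points each, allowing repetitions.

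Assign a distinct time to each of the $b^2\le\omega$ ordered pairs of lists. At that time, place $m$ of the moving points on the first list and $m$ others on the second. Interpolation gives trajectories of degree at most $\omega$. One coefficient remains free, so they can be taken distinct.

Every pair of points of $V$ is now occupied simultaneously at some time. Thus a $(1+\varepsilon)$-embedding into $\mathbb R^k$, after rescaling, changes squared distances in $V$ by at most $12\varepsilon$. By Lemma 3,

$$\varepsilon\gtrsim\sqrt{\sigma/k}\gtrsim\min\{1,\eta(n^2\omega,k)\}.$$

This fails when $k$ is at most a small constant multiple of the stated minimum. $\square$

**Remark.** By standard duality, the squared radius of the smallest enclosing ball of a finite set is the maximum of $\frac12\sum_{p,q}\mu_p\mu_q\|p-q\|^2$ over probability vectors $\mu$. So the embeddings of Theorems 6 and 7 also preserve this radius within a factor $1+\varepsilon$ at all times. The bound for this task in [1] is $O(\varepsilon^{-6}\log(n\omega/\varepsilon))$, for polynomial motion only.

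## 7 Conclusions

We determined the optimal target dimension, up to absolute constants, for additive embeddings of sets with polynomially growing nets, for linear drafts of curves, and for time-independent embeddings of moving points. The new exponents come from three things that $O(k)$ dimensions can do at once: keep a $k$-dimensional subspace, satisfy about $k^2$ constraints exactly, and reduce the remaining error by a factor of about $\sqrt k$.

Two questions remain. We do not know whether the logarithmic factor in Theorem 4(a) is necessary, for linear or for arbitrary maps. We also have not addressed running time. It would be useful to compute the map of Corollary 1, for a polygonal curve, about as fast as a random projection.
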